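# THE NUMBER OF MULTIPLIERS IN A NONLINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let a polytope $P$ in $\mathbb R^d$ be given by $N$ linear inequalities

$$\ell_j(x)\ge 0,\qquad j=1,\dots,N.$$

To maximize a function on $P$, one attaches a multiplier to each inequality. Kuhn and Tucker [14] showed that the multipliers, and the saddle value of the Lagrangian, survive when the linear inequalities are replaced by differentiable concave ones satisfying a constraint qualification. Since one nonlinear inequality can do the work of many linear ones, their theorem might be expected to allow far fewer multipliers. Indeed, a single concave inequality describes $P$ if either differentiability or the qualification is given up (see section 7).

This paper asks how many inequalities are needed when both are kept. Auxiliary variables and linear equations are allowed without limit, provided the constraint set is convex and projects exactly onto $P$. For concave functions the least number is determined for every polytope (in section 3). It follows that, *if every two facets of $P$ meet, differentiable concave constraints that admit multipliers save nothing over linear ones*. The same is true of the quasi-concave constraints of Arrow and Enthoven [2].

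An example is then given (in section 4) and followed through successive relaxations of concavity (in sections 5–7). It is a simple polytope in four dimensions with $N$ facets, so that near each of its points at most four linear inequalities describe it. The least number of inequalities in a description satisfying the constraint qualification is as follows.

| Differentiable functions allowed | Least number of inequalities |
|---|---|
| linear, concave, or quasi-concave | the same for all three, and at least $2\sqrt N-5/2$ |
| each inequality defines a convex set | between $\log_2N$ and $\lceil 48\ln N\rceil$ |
| polynomial or real analytic | between $6$ and $14$, for large $N$ |
| arbitrary, or of class $C^\infty$ | exactly $4$ |

There is no such example in three dimensions, where four concave inequalities suffice for every simple polytope. For simple polytopes of dimension $d$, the last line becomes exactly $d$, and the third has worst case of order $d^2$.

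For linear constraints the least number is the *extension complexity*, which Yannakakis [18] expressed by a matrix factorization. Theorem 1 is modeled on his result. Gouveia, Parrilo and Thomas [10] extended that result to formulations over a prescribed cone, whereas here the constraint functions may be chosen to suit $P$. Fawzi [8], Averkov [3] and Saunderson [17] used neighborliness, with Turán's or Ramsey's theorem, to rule out formulations over products of simple cones. Their idea is the closest antecedent of the lower bounds in theorems 3, 5 and 7. In theorem 3, differentiability turns it into an equality with the linear count. Averkov and Henk [5] proved that $d$ polynomial inequalities describe any simple $d$-polytope, and Averkov and Bröcker [4] removed the simplicity assumption. Neither result requires multipliers to exist. With that requirement, the count $d$ for simple polytopes fails for polynomials (theorem 7) but remains correct for smooth functions (theorem 8).

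NOTATION. Throughout, $P$ is a polytope of dimension $d\ge2$ in $\mathbb R^d$, with vertex set $V$ and distinct facets $F_j=\{x\in P:\ell_j(x)=0\}$, $j=1,\dots,N$. For a point or face $G$ of $P$, let $J(G)$ be the set of indices of the facets containing it. The polytope is *simple* if $|J(v)|=d$ for all $v\in V$. Let $\chi(P)$ be the least number of colors for the facets such that facets with a common point have different colors. Let $\alpha(P)$ be the greatest number of pairwise disjoint facets. Standard facts about polytopes are in [19].

## 2. Programs for a polytope and their tangent inequalities

DEFINITIONS. A *program for $P$* consists of differentiable functions $f_1,\dots,f_m$ on an open convex set $\Omega\subset\mathbb R^n$ and an affine map $\pi:\mathbb R^n\to\mathbb R^d$, such that the constraint set

$$C=\{z\in\Omega: f_h(z)\ge0,\ h=1,\dots,m\}$$

is convex and $\pi(C)=P$. Its *size* is $m$. It is *direct* if $n=d$ and $\pi$ is the identity. An index $h$ is *active* at $z\in C$ if $f_h(z)=0$.

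Linear equations are not counted, since one may restrict everything to the affine space they define. Sign restrictions on variables are counted. The extension complexity $\operatorname{xc}(P)$ is the least size of a program with $\Omega=\mathbb R^n$ and all $f_h$ affine.

A program is *regular* if, whenever $g$ is linear on $\mathbb R^d$ and $z$ maximizes $g\circ\pi$ on $C$, there are multipliers satisfying

$$\nabla(g\circ\pi)+\sum_h u_h\nabla f_h(z)=0,\qquad u_h\ge0,\qquad u_hf_h(z)=0. \tag{1}$$

It is *qualified* if it satisfies the constraint qualification of [14]. That is, for each $z\in C$, every vector $e$ with $\nabla f_h(z)\cdot e\ge0$ for all active $h$ is, up to a positive factor, the initial velocity of a differentiable arc in $C$ starting at $z$.

Qualified programs are regular [14, theorem 1 and section 8], and programs with affine $f_h$ are qualified. The lower bounds below assume only regularity. The programs constructed in the theorems are all qualified.

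MINIMUM SIZE PROBLEM. *To find the least size of a regular program for $P$ whose functions belong to a given class.*

Given a program, fix for each $v\in V$ a point $z_v\in C$ with $\pi z_v=v$. Let $z^j$ be the average of the $z_v$ over the vertices of $F_j$. For $h$ active at $z$, write

$$T_h^z(y)=\nabla f_h(z)\cdot(y-z).$$

LEMMA 1. *For a regular program the following hold.*

(a) *$T_h^z\ge0$ on every convex set that contains $z$ and on which $f_h\ge0$, in particular on $C$.*

(b) *If $z\in C$ and $\pi z\in F_j$, there are $u_h\ge0$ such that, identically on $\mathbb R^n$,*

$$\ell_j\circ\pi=\sum_{h\text{ active at }z}u_hT_h^z. \tag{2}$$

*Each $T_h^z$ with $u_h>0$ vanishes on $C\cap\pi^{-1}(F_j)$.*

PROOF. For (a), differentiate $f_h$ along a segment issuing from $z$. For (b), note that $z$ maximizes $-\ell_j\circ\pi$. By (1) the two sides of (2) have the same gradient, and both vanish at $z$. At a point of $C\cap\pi^{-1}(F_j)$ the left side is zero and all terms on the right are nonnegative.

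LEMMA 2. *A direct program is qualified if, for every $x\in P$ and $j\in J(x)$, some constraint active at $x$ has as its gradient there a positive multiple of $\nabla\ell_j$.*

PROOF. A vector $e$ as in the qualification satisfies $\nabla\ell_j\cdot e\ge0$ for all $j\in J(x)$. Hence $x+\theta e\in P$ for small $\theta\ge0$.

## 3. Concave constraints and the factorization theorem

DEFINITION. A *factorization of $P$ in $m$ colors* is a finite family of nonnegative functions $w_r$ on $V$, each index $r$ having one of $m$ colors, such that

(i) there are constants $u_{jr}\ge0$ with $\ell_j(v)=\sum_r u_{jr}w_r(v)$ for all $j$ and $v$;

(ii) at each vertex, at most one $w_r$ of each color vanishes.

THEOREM 1 (Factorization theorem). *The least size of a regular program for $P$ with concave functions equals the least number of colors in a factorization of $P$. It is attained by a qualified program with concave functions of class $C^\infty$.*

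PROOF. Let a regular concave program of size $m$ be given. For each $j$ write (2) at $z=z^j$. For each $h$ let $\mathcal T_h$ be the set of distinct affine functions $T_h^{z^j}$ that occur with positive coefficient in these identities. To $T\in\mathcal T_h$ associate the nonnegative function $v\mapsto T(z_v)$, with color $h$. Then (i) holds.

By concavity, $T\ge f_h$ on $\Omega$ for $T\in\mathcal T_h$. If $T(z_v)=0$, then

$$0\le f_h(z_v)\le T(z_v)=0.$$

So the differentiable function $T-f_h$ has a minimum at $z_v$, and $T=T_h^{z_v}$. Thus at most one member of $\mathcal T_h$ vanishes at $z_v$, which is (ii).

Conversely, let a factorization in $m$ colors be given. Discard any $w_r$ that is identically zero, and any color that is then unused. Work in the affine space

$$A=\Big\{(x,y):\ \ell_j(x)=\sum_r u_{jr}y_r\ \text{ for all }j\Big\},\qquad \pi(x,y)=x.$$

It contains the points $z_v=(v,w(v))$ and their average $\bar z=(\bar x,\bar y)$, and every $\bar y_r$ is positive. Choose $\delta>0$ so that $2\delta$ is less than every $\bar y_r$ and every positive $w_r(v)$.

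Let $R_h$ be the set of indices of color $h$. Take an even $C^\infty$ probability density $\rho_h$ supported in $[-\delta,\delta]^{R_h}$, and form the usual regularized minimum

$$f_h(x,y)=\int\min_{r\in R_h}(y_r-\xi_r)\,\rho_h(\xi)\,d\xi.$$

This function is concave and of class $C^\infty$, and

$$\min_{r\in R_h}y_r-\delta\ \le\ f_h\ \le\ \min_{r\in R_h}y_r. \tag{3}$$

Moreover, $f_h=y_r$ wherever $r\in R_h$ and all the other coordinates of color $h$ are at least $y_r+2\delta$.

By (ii), therefore, $f_h(z_v)=0$ if some $w_r$ of color $h$ vanishes at $v$. Otherwise $f_h(z_v)>0$ by (3). So the convex set $C$ contains all the $z_v$, and $\pi(C)\supset P$. On $C$ one has $y\ge0$ by (3), hence $\ell_j(x)\ge0$ for all $j$. Thus $\pi(C)=P$.

Finally, let $z\in C$ and let $\nabla f_h(z)\cdot e\ge0$ for all active $h$. For these $h$, concavity gives $\nabla f_h(z)\cdot(\bar z-z)\ge f_h(\bar z)>0$. If $K$ is large, Taylor's formula shows that the arc

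$$z+\theta e+K\theta^2(\bar z-z)$$

lies in $C$ for small $\theta\ge0$. So the program is qualified, and theorem 1 is proved.

THEOREM 2. *The least size of a direct regular program for $P$ with concave functions is $\chi(P)$. It is attained by a qualified program of class $C^\infty$.*

PROOF. A coloring of the facets gives a factorization with $w_j=\ell_j$. The space $A$ is then the graph $y_j=\ell_j(x)$, so the program just constructed is direct.

Conversely, take a direct regular concave program. For each $j$, some term of (2) at $z^j$ is not identically zero. It vanishes on $F_j$ and is nonnegative on $P$. So some $\mathcal T_h$ contains a positive multiple of $\ell_j$, and $F_j$ may be given the color $h$. Two members of $\mathcal T_h$ never vanish at the same vertex, so facets of the same color are disjoint.

Grouping disjoint facets in this way is familiar from the theory of manifolds with corners [11]. The number $\chi(P)$ is studied for simple polytopes in [12].

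For the next theorem, recall that $f$ is *quasi-concave* if all the sets $\{f\ge c\}$ are convex.

THEOREM 3. *If $P$ has a regular program of size $m$ with quasi-concave functions, then*

$$\operatorname{xc}(P)\le\alpha(P)\,m.$$

*In particular, if every two facets of $P$ meet, the least size of a regular program is $\operatorname{xc}(P)$ whether the functions are required to be affine, concave, or quasi-concave.*

PROOF. Write (2) at $z^j$, and let $S_j$ be the set of $h$ whose term is not identically zero. The polyhedron

$$Q=\{y\in\mathbb R^n:\ T_h^{z^j}(y)\ge0\ \text{ for all $j$ and all }h\in S_j\}$$

contains $C$, and (2) gives $\pi(Q)\subset P$. Hence $\pi(Q)=P$. It remains to count the distinct half-spaces.

Let $h\in S_j$ and let $v$ be a vertex of $F_j$. Write $z^j=\lambda z_v+(1-\lambda)z'$ with $z'\in C$ and $0<\lambda<1$. For any vector $e$ and small $\theta>0$, quasi-concavity gives

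$$f_h(z^j+\lambda\theta e)\ge\min\{f_h(z_v+\theta e),\,0\}.$$

If $\nabla f_h(z_v)\cdot e\ge0$, the right side is $o(\theta)$. Since $f_h(z^j)=0$, it follows that $\nabla f_h(z^j)\cdot e\ge0$. Therefore the nonzero vector $\nabla f_h(z^j)$ is a positive multiple of $\nabla f_h(z_v)$. Also $T_h^{z^j}(z_v)=0$, by lemma 1. So the half-space $T_h^{z^j}\ge0$ is

$$\{y:\ \nabla f_h(z_v)\cdot(y-z_v)\ge0\},$$

which depends only on $h$ and $v$.

For fixed $h$, then, facets that give different half-spaces have no common vertex and are disjoint. Each $h$ contributes at most $\alpha(P)$ half-spaces. This proves theorem 3.

## 4. An example in four dimensions

Call $P$ *generic* if one can write $\ell_j(x)=1-a_j\cdot x$ with the $dN$ coordinates of the $a_j$ algebraically independent over the rationals. Every simple polytope can be made generic by a translation and a small perturbation of its facets, without changing its combinatorial type. The following count is the method of Fiorini, Rothvoß and Tiwary [9], refined by Padrol [16]. The proof is included for completeness.

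LEMMA 3. *If $P$ is generic, then $\operatorname{xc}(P)\ge\sqrt{dN}-(d+1)/2$.*

PROOF. Let $P=\pi(Q)$, where $Q=\{z\in\mathbb R^n:Bz+b\ge0\}$ has $m$ inequalities. Since $P$ is bounded, the linear part of $\pi$ vanishes on the kernel of $B$. Passing to the quotient, one may assume $n\le m$. Then $B$, $b$ and $\pi$ have at most $(m+d)(m+1)$ coefficients. By Fourier–Motzkin elimination, the coordinates of the $a_j$ lie in the field these coefficients generate. Hence

$$dN\le(m+d)(m+1)\le\Big(m+\frac{d+1}2\Big)^2.$$

*Example.* For $N>d$, take the cyclic polytope with vertices $(t,t^2,\dots,t^d)$, $t=1,\dots,N$. Its polar about an interior point is a simple polytope with $N$ facets. Let $P(d,N)$ be a generic polytope of the same combinatorial type.

A nonzero polynomial of degree at most $d$ that is nonnegative on $\{1,\dots,N\}$ exposes the face of the cyclic polytope spanned by its zeros in that set. The polynomials $(t-i)^2(t-j)^2$ and $\prod_{i\in I}(t-2i+1)(t-2i)$ therefore give two familiar properties.

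(A) If $d\ge4$, every two facets of $P(d,N)$ meet.

(B) If $I\subset\{1,\dots,\lfloor N/2\rfloor\}$ and $1\le|I|\le d/2$, then $P(d,N)$ has a nonempty face $G_I$ with $J(G_I)=\bigcup_{i\in I}\{2i-1,2i\}$.

THEOREM 4. *For $d\ge4$, every regular program for the simple polytope $P(d,N)$ with concave or quasi-concave functions has size at least*

$$\operatorname{xc}(P(d,N))\ge\sqrt{dN}-\frac{d+1}2.$$

*In contrast, every simple polytope of dimension $d=2$ or $3$ has a direct qualified program with at most $d+1$ concave functions of class $C^\infty$.*

PROOF. The first statement follows from (A), theorem 3 and lemma 3.

For the second, use theorem 2. The sides of a polygon can be colored with three colors. Two facets of a simple 3-polytope that meet have an edge in common, so $\chi(P)$ is the chromatic number of a planar graph. This is at most four by the four color theorem [1].

When many facets are disjoint, the saving can be exponential. The $d$-dimensional permutahedron is simple. Its facets correspond to the nonempty proper subsets of a set of $d+1$ elements, and two facets meet only if the subsets are nested. Coloring by cardinality shows that a generic polytope of this type has a qualified concave program of size $d$. By lemma 3, a linear program for it needs at least $\sqrt{d(2^{d+1}-2)}-(d+1)/2$ inequalities.

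## 5. Extension to inequalities that define convex sets

The proof of theorem 3 used the sets $\{f_h\ge c\}$ for negative $c$. Suppose now only that each set

$$K_h=\{z\in\Omega:f_h(z)\ge0\}$$

is convex. Call such a program *separately convex*.

DEFINITION. A *code of length $m$ for $P$* assigns a set $A_j\subset\{1,\dots,m\}$ to each facet so that

$$A_j\not\subset\bigcup_{i\in J(v),\ i\ne j}A_i\qquad\text{for all }v\in V,\ j\in J(v). \tag{4}$$

This is the condition defining superimposed codes, or cover-free families [7], [13], imposed only on facets with a common vertex.

THEOREM 5. *Let $P$ be simple. The least size $m$ of a regular separately convex program for $P$ equals the least length of a code for $P$. It is attained by a direct qualified program of class $C^\infty$, and*

$$\log_2\chi(P)\le m\le\lceil3d^2\ln\chi(P)\rceil.$$

PROOF. Given such a program, let $A_j$ be the set of $h$ for which $z^j$ is not interior to $K_h$. Let $v\in V$ and $j\in J(v)$. Since $P$ is simple, $v$ has a neighboring vertex $v'$ that lies outside $F_j$ but on all the other facets through $v$.

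Evaluate (2), taken at $z_v$, at the point $z_{v'}$. One obtains an index $h$ active at $z_v$ such that $T=T_h^{z_v}$ satisfies

$$T(z_{v'})>0,\qquad T(z^j)=0,\qquad T\ge0\ \text{ on }K_h.$$

Hence $h\in A_j$.

Now let $i\in J(v)$, $i\ne j$. The point $z^i$ is an average of points of $C$ that include $z_{v'}$, so $T(z^i)>0$. Thus $f_h$ is positive at some point $y$ strictly between $z_v$ and $z^i$, and $y$ is interior to $K_h$. Also, $z^i$ lies strictly between $z_v$ and the average $z'\in K_h$ of the other lifted vertices of $F_i$. So $z^i$ lies strictly between $y$ and $z'$, and it is interior to $K_h$. That is, $h\notin A_i$. This proves (4).

Conversely, let a code be given, and put $R_h=\{j:h\in A_j\}$. Let $\eta(t)=\exp(-1/t)$ for $t>0$ and $\eta(t)=0$ for $t\le0$. Define on $\mathbb R^d$

$$f_h=\sum_{j\in R_h}\ell_j\prod_{i\in R_h,\ i\ne j}\eta(\ell_i)\ -\ \sum_{j\in R_h}\eta(-\ell_j).$$

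If $\ell_j\ge0$ for all $j\in R_h$, then $f_h\ge0$. If $\ell_j<0$ for some $j\in R_h$, the first sum is nonpositive and the second is positive. So $K_h$ is the polyhedron $\{\ell_j\ge0,\ j\in R_h\}$. No $A_j$ is empty, and therefore $C=P$.

Let $x\in P$ and $j\in J(x)$. Since $J(x)\subset J(v)$ for some vertex $v$, condition (4) supplies an $h$ with $R_h\cap J(x)=\{j\}$. Then $f_h(x)=0$, and $\nabla f_h(x)$ is a positive multiple of $\nabla\ell_j$. Lemma 2 applies.

For the lower estimate, facets that meet have different sets $A_j$, so $\chi(P)\le2^m$.

The upper estimate comes from the standard random construction of codes. Color the facets with $\chi=\chi(P)$ colors, and let $M=\lceil3d^2\ln\chi\rceil$. Give each color a random subset of $\{1,\dots,M\}$, including elements independently with probability $1/d$. Fix one color and $d-1$ others. A given element belongs to the first set and to none of the others with probability

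$$\frac1d\Big(1-\frac1d\Big)^{d-1}>\frac1{3d}.$$

The probability that no element does so is less than $\exp(-M/(3d))\le\chi^{-d}$. There are at most $\chi^d$ choices of colors, so some outcome avoids all these failures. Giving each facet the set of its color yields a code. This completes the proof of theorem 5.

For $P(d,N)$ with $d\ge4$ one has $\chi=N$. So, for fixed $d$, the least size has order $\log N$.

## 6. Polynomial and analytic constraints

From here on, only the constraint set $C$ as a whole is required to be convex. This is the setting considered by Lasserre [15]. By lemma 1(a), the conditions (1) are still sufficient for a maximum.

DEFINITION. A *marked face* is a pair $(G,j)$, where $G$ is a nonempty proper face of $P$ and $j\in J(G)$. Let $\beta(P)$ be the least number of colors in a coloring $c$ of the marked faces such that

$$c(G,j)\ne c(G',j')\qquad\text{whenever }G'\subset G\text{ and }j'\ne j. \tag{5}$$

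The case $G'=G$ is included.

THEOREM 6. *Let $P$ be simple. Every regular program for $P$ with real analytic functions has size at least $\beta(P)$. There is a direct qualified program for $P$ with $\beta(P)+d$ polynomials.*

PROOF. Let an analytic regular program be given. For a face $G$, let $C_G$ be the convex hull of the $z_v$ with $v\in G$. For each marked face $(G,j)$, choose a vertex $p(G,j)$ that lies outside $F_j$ but on all the other facets containing $G$. This is possible because $P$ is simple.

By lemma 1, for each $z\in C_G$ there is an $h$ satisfying

$$f_h(z)=0,\qquad\nabla f_h(z)\cdot(z_v-z)=0\quad\text{for all vertices $v$ of }F_j, \tag{6}$$

$$\nabla f_h(z)\cdot(z_{p(G,j)}-z)>0. \tag{7}$$

Some one index $h=c(G,j)$ satisfies (6) and (7) on a subset of $C_G$ of positive measure in the affine hull of $C_G$. (If $C_G$ is a point, take any index that works there.) The expressions in (6) are analytic in $z$ on the intersection of that hull with $\Omega$, which is connected. Hence (6) holds for this index on all of $C_G$.

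Let $(G',j')$ be a marked face with $G'\subset G$ and $j'\ne j$. Then $j\in J(G')$, so $v=p(G',j')$ is a vertex of $F_j$. At some point $z\in C_{G'}\subset C_G$, the quantity $\nabla f_h(z)\cdot(z_v-z)$ is positive for $h=c(G',j')$, by (7). It is zero for $h=c(G,j)$, by (6). So (5) holds, and the size is at least $\beta(P)$.

Conversely, given a coloring satisfying (5), put

$$q_h=\sum_{c(G,j)=h}\ \ell_j\prod_{i\notin J(G)}\ell_i^2.$$

These polynomials are nonnegative on $P$. Let $x$ be in the relative interior of a proper face $G$, let $j\in J(G)$, and let $h=c(G,j)$. Consider the term of $q_h$ belonging to $(G',j')$.

If $J(G)\not\subset J(G')$, the term has a factor $\ell_i^2$ with $\ell_i(x)=0$. It vanishes at $x$ together with its gradient.

If $J(G)\subset J(G')$, then $G'\subset G$, and (5) forces $j'=j$. The term vanishes at $x$, and its gradient there is a positive multiple of $\nabla\ell_j$. There is at least one such term, namely that of $(G,j)$.

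By the theorem of Averkov and Henk [5], a simple $d$-polytope is the set where $d$ suitable polynomials are all nonnegative. Adjoin these polynomials to the $q_h$. Then $C=P$, and lemma 2 applies.

THEOREM 7. *Every simple $d$-polytope has a direct qualified program with at most $d(d+3)/2$ polynomials. If $N$ is sufficiently large in terms of $d$, every regular program for $P(d,N)$ with real analytic functions has size at least $s(s+1)$, where $s=\lfloor d/2\rfloor$.*

PROOF. Color $(G,j)$ by the number $|J(G)|$ together with the position of $j$ in the increasing list of $J(G)$. This satisfies (5) and uses $d(d+1)/2$ colors. Theorem 6 gives the first statement.

For the second, suppose the marked faces of $P(d,N)$ have a coloring that satisfies (5) with fewer than $s(s+1)$ colors. Label each set $I=\{i_1<\dots<i_k\}$ in (B) by the array

$$c(G_I,\,2i_a-\varepsilon),\qquad 1\le a\le k,\quad\varepsilon\in\{0,1\}.$$

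The number of possible labels is bounded in terms of $d$. Apply Ramsey's theorem successively for $k=1,\dots,s$. If $N$ is large, it gives a set $I^*$ of $s$ indices such that the label of a nonempty subset of $I^*$ depends only on its cardinality $k$. Write the entries of that label as $c(k,a,\varepsilon)$.

For fixed $k$, the $2k$ entries are distinct by (5). Now compare $c(k,a,\varepsilon)$ with $c(k',a',\varepsilon')$, where $k<k'$. Take $I'\subset I^*$ with $k'$ elements. Let $I$ consist of either the first $k$ or the last $k$ elements of $I'$. The $a$-th element of $I$ has position $a$ in $I'$ in the first case, and position $a+k'-k$ in the second. Choose a case in which this position is not $a'$. Then $G_{I'}\subset G_I$ and the two marks differ, so the two colors differ by (5).

Thus there are $2+4+\dots+2s=s(s+1)$ distinct colors, a contradiction. Theorem 6 completes the proof.

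## 7. Other types of constraints

An analytic constraint that is active on a relatively open part of a face is active on all of it. A function of class $C^\infty$ has no such restriction, and one facet can be served by different constraints in different places. The changes from one constraint to another can be coordinated by a topological result.

For $1\le k\le m$, let $H(k,m)$ be the space of $k$-tuples of probability vectors in $\mathbb R^m$ with pairwise disjoint supports. This is the complex $\operatorname{Hom}(K_k,K_m)$. Babson and Kozlov [6] proved that it is homotopy equivalent to a wedge of spheres of dimension $m-k$. (For $k=1$ it is a simplex.) Consequently, if $1\le r\le m-k$, every continuous map from the boundary of an $r$-dimensional ball into $H(k,m)$ extends over the ball.

THEOREM 8. *For any polytope $P$, the least size of a direct regular program is $\Delta=\max_{v\in V}|J(v)|$. It is attained by a qualified program of class $C^\infty$. If $P$ is simple, the least size of a regular program, direct or not, is $d$.*

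PROOF. In a direct regular program, lemma 1 shows that the gradients of the constraints active at a vertex $v$ generate exactly the cone spanned by the $\nabla\ell_j$, $j\in J(v)$. This cone has $|J(v)|$ extreme rays, so $m\ge\Delta$. In any regular program, the gradients at $z_v$ span a space containing all the $\nabla(\ell_j\circ\pi)$ with $j\in J(v)$. Since $\pi$ is onto $\mathbb R^d$, this gives $m\ge d$.

It remains to construct a direct program of size $\Delta$. The first step is to find continuous maps $p_j$ from $F_j$ to the probability vectors of $\mathbb R^\Delta$ such that, at each boundary point $x$, the vectors $p_j(x)$ with $j\in J(x)$ have disjoint supports.

At each vertex choose distinct coordinate vectors. Suppose the maps are defined on all faces of dimension less than $r$, where $1\le r\le d-1$. Let $G$ be a face of dimension $r$, and put $k=|J(G)|$. Each step down a chain of faces from $G$ to a vertex adds at least one facet, so $k+r\le\Delta$. The tuple $(p_j)_{j\in J(G)}$ already maps the relative boundary of $G$ into $H(k,\Delta)$. By the result just quoted, it extends over $G$. Doing this for every $G$ completes the induction.

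Let $X_{hj}$ be the set of $x\in F_j$ at which the $h$-th component of $p_j(x)$ is at least $1/\Delta$. These sets are compact. For fixed $j$ they cover $F_j$, and for fixed $h$ they are pairwise disjoint. Choose nonnegative $C^\infty$ functions $\varphi_{hj}$ on $\mathbb R^d$, equal to $1$ near $X_{hj}$, whose supports are compact and, for fixed $h$, pairwise disjoint. The open set

$$W=\bigcap_j\Big(\{\ell_j>0\}\cup\Big\{\sum_h\varphi_{hj}>0\Big\}\Big)$$

contains $P$. Choose a nonnegative $C^\infty$ function $\psi$ that is $0$ near $P$ and $1$ outside $W$, and put

$$f_h=\sum_j\varphi_{hj}\ell_j-K\psi,\qquad h=1,\dots,\Delta,$$

where the constant $K$ exceeds the maximum of $|\sum_j\varphi_{hj}\ell_j|$ for every $h$.

All the $f_h$ are nonnegative on $P$ and negative outside $W$. If $x\in W\setminus P$, then $\ell_j(x)<0$ for some $j$, and $\varphi_{hj}(x)>0$ for some $h$. The other $\varphi_{hi}$ vanish at $x$, so $f_h(x)<0$. Hence $C=P$.

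Finally, each $x\in F_j$ lies in some $X_{hj}$, and then $f_h=\ell_j$ near $x$. Lemma 2 shows that the program is qualified. This completes the proof of theorem 8.

The equivalence theorem of [14] makes three assumptions on the constraints. The lower bound of theorem 4 disappears if any one of them is removed.

*Case 1: without concavity.* By theorem 8, $d$ smooth inequalities give a qualified description of $P(d,N)$.

*Case 2: without differentiability.* The single concave inequality $\min_j\ell_j\ge0$ describes any polytope. For a linear objective, the sum of the linear programming multipliers serves as its multiplier in the saddle value problem.

*Case 3: without the qualification.* Let $\zeta$ satisfy $\zeta''=\eta$ and vanish on $(-\infty,0]$. The single inequality $-\sum_j\zeta(-\ell_j)\ge0$ is concave, is of class $C^\infty$, and describes the polytope. Its gradient vanishes throughout $P$, so (1) fails for every nonzero linear objective.

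Two numerical questions are left open. The common value of the linear and concave counts for $P(4,N)$ is located here only between $2\sqrt N-5/2$ and $N$. The worst case polynomial count for simple $d$-polytopes is located only between about $d^2/4$ and $d^2/2$.
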